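# An elementary convergence proof for fast data-driven iterative learning control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence rate stated by Wang, Hemelhof, Markovsky and Patrinos for accelerated iterative learning control (ILC). The setting is a single-input single-output linear system of relative degree one, with an inexact model, bounded output disturbances and input box-constraints. There are two contributions: 1) a direct proof of that rate, with the stated constants, for the input applied in every trial $j\ge2$, and also in trials $j=0,1$ when the reference can be tracked exactly within the constraints, 2) direct proofs of the accompanying results on classical and hybrid ILC, as stated. The proofs rest on the optimality condition of a projection and on the cost being quadratic. They need no inexact oracle and no external convergence theorem. A two-sample example shows that, without exact trackability, the stated rate can fail at $j=0$ and at $j=1$.

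## 1. Introduction

Iterative learning control (ILC) improves the execution of a repeated task by correcting the input after each trial. For a linear plant, the correction can be taken as a gradient step on the squared tracking error. Each step costs an experiment, which makes acceleration attractive (Gu, Tian, & Chen, 2019). Wang, Hemelhof, Markovsky, and Patrinos (2023) apply the scheme of Nesterov (2005) with a model obtained from noisy data. Their main result, Theorem 4.3, states that the applied inputs satisfy

$$
J(u_j)-J(u^*)\le\beta_j:=\frac{2L\|u^*-u_0\|^2}{(j+1)(j+2)}+\frac{j+3}{3}\,\delta, \tag{1}
$$

where $J$ is the tracking cost and $\delta$ measures the model error and the disturbance.

The existing argument bounds the errors in the cost and in the gradient, builds an inexact oracle from them, and invokes the estimate-function theorem of Devolder, Glineur, and Nesterov (2014). That theory is designed for general convex functions. In ILC, however, the cost is quadratic and the fast update never uses its value. Removing these intermediate layers is the first motivation of the present paper.

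The second motivation is that the invoked theorem, like the analysis of d'Aspremont (2008), bounds the cost at an auxiliary point $\mu_j$. The plant receives a different point $u_j$, the one at which the gradient is measured. For exact gradients, such points are analysed without constraints by Kim and Fessler (2016), and numerically with constraints by Taylor, Hendrickx, and Glineur (2017). The closest result is due to Wu, Zhang, Liu, and Ouyang (2026). Guided by computer-aided analysis, they prove an $\mathcal O(L/j^2)$ rate at these points for constrained smooth convex problems. They treat exact gradients and a different scheme, with one projection per step, so their result does not give (1).

The contributions, all under Assumptions 1 and 2 below, are the following:

- One telescoping sum replaces the earlier chain of results and proves the bound at $\mu_j$. Shifting its last point proves (1) for all $j\ge0$ when $\nabla J(u^*)=0$, that is, when exact tracking is feasible.
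- Without that condition, (1) is proved for all $j\ge2$. It is false in general for $j=0$ and $j=1$, so this range cannot be enlarged.
- The stated bounds for classical and hybrid ILC are proved with no additional condition.

Section 2 recalls the problem and Section 3 normalizes it. Section 4 contains the proofs, with the theorems numbered as in Wang et al. (2023). Section 5 gives the counterexample and Section 6 concludes.

## 2. Problem statement

In trial $j$, the single-input single-output plant

$$
x_j(t+1)=Ax_j(t)+Bu_j(t),\qquad y_j(t)=Cx_j(t)
$$

runs for $N$ samples from a fixed initial state. Stacking the samples gives $y_j=Gu_j+c$. Here $G$ is lower triangular Toeplitz with first column $(CB,CAB,\dots,CA^{N-1}B)^T$, and $c$ is the initial response. All inputs, including $u_0$, lie in a box $\mathcal Q\subset\mathbb R^N$ of diameter $D$. The measured output is $y_j+d_j$. Unmarked norms are Euclidean or spectral.

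**Assumption 1.** $CB\ne0$, so that $G$ is invertible.

**Assumption 2.** $|d_j(t)|\le\bar d$ for all $j$ and $t$.

For a reference $r$, define

$$
J(u)=\tfrac12\|r-Gu-c\|^2,\qquad u^*=\arg\min_{u\in\mathcal Q}J(u),\qquad \bar J=\max_{u\in\mathcal Q}J(u).
$$

Let $L$ and $\xi>0$ be the largest and smallest eigenvalues of $G^TG$. The controller has a model $\tilde G$, whose origin plays no role here, and uses the inexact gradient

$$
g_j=-\tilde G^T(r-y_j-d_j).
$$

The constant in (1) is $\delta=2\Delta_1+2\Delta_2D$, where

$$
\Delta_1=\sqrt{2\bar JN}\,\bar d+\tfrac12N\bar d^2,\qquad
\Delta_2=\|\tilde G-G\|\sqrt{2\bar J}+\|\tilde G\|\sqrt N\,\bar d .
$$

## 3. Normalized representation

The gradient error is $\eta_j:=g_j-\nabla J(u_j)=(G-\tilde G)^T(r-y_j)+\tilde G^Td_j$. Since $\|r-y_j\|\le\sqrt{2\bar J}$ and $\|d_j\|\le\sqrt N\bar d$,

$$
\|\eta_j\|\le\Delta_2,\qquad 2\Delta_2D\le\delta. \tag{2}
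$$

Nothing else about the errors will be used.

Move the origin of the input space to $u^*$ and subtract $J(u^*)$ from the cost. Then divide $J$, $g_j$, $\eta_j$, $\Delta_2$ and $\delta$ by $L$. These changes preserve the update laws and the claims below. In the proofs of Theorems 4.2 and 4.3 we may therefore take $L=1$, $u^*=0\in\mathcal Q$ and

$$
J(u)=\langle b,u\rangle+\tfrac12\|u\|_H^2,\qquad g_j=b+Hu_j+\eta_j. \tag{3}
$$

Here $b$ is the gradient at the optimum, so $\langle b,u\rangle\ge0$ on $\mathcal Q$. The Hessian $H$ and its complement $K=I-H$ are positive semidefinite. We write $\langle x,y\rangle_H=x^THy$ and $\|x\|_H^2=\langle x,x\rangle_H$, and likewise for $K$. Thus

$$
\langle x,y\rangle=\langle x,y\rangle_H+\langle x,y\rangle_K. \tag{4}
$$

## 4. ILC analysis

Every subproblem below minimizes a quadratic with identity Hessian over $\mathcal Q$. The first two inequalities of the next lemma are standard. The third is what gives access to the applied input.

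**Lemma 4.1.** *Let $h$ be a quadratic function with Hessian $I$, and let $z$ minimize it over $\mathcal Q$. For all $x,y\in\mathcal Q$,*

$$
\langle\nabla h(z),z-x\rangle\le0, \tag{5a}
$$

$$
h(z)\le h(y)-\tfrac12\|y-z\|^2, \tag{5b}
$$

$$
h(z+y-x)\le h(y)+\tfrac12\|y-x\|^2. \tag{5c}
$$

**Proof.** Inequality (5a) is the first-order optimality condition. Expanding $h$ at $z$ gives

$$
h(z+y-x)-h(y)=\langle\nabla h(z),z-x\rangle+\tfrac12\|y-x\|^2-\tfrac12\|y-z\|^2 .
$$

This yields (5c), and the case $x=y$ yields (5b). ∎

### 4.1. Classical ILC

The classical update law is

$$
u_{j+1}=\arg\min_{u\in\mathcal Q}\Big\{\langle g_j,u\rangle+\tfrac L2\|u-u_j\|^2\Big\}. \tag{6}
$$

Its analysis is needed for the hybrid method, but not for (1).

**Theorem 4.2.** *Under Assumptions 1 and 2, the inputs generated by (6) satisfy, for all $j\ge1$,*

$$
J(u_j)-J(u^*)\le\frac{L\|u^*-u_0\|^2}{4j}+\delta .
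$$

**Proof.** Put $E_i=J(u_i)-\delta$ and $\rho_i=\|u_i\|$. Whenever $E_i>0$ we have $\rho_i>0$, and we put $\sigma_i=E_i/\rho_i$. We claim that $E_{i+1}>0$ implies

$$
\rho_i-\rho_{i+1}\ge\sigma_{i+1},\qquad E_i\ge\sigma_{i+1}\rho_i. \tag{7}
$$

Let $q=u_i-u_{i+1}$, so that $\nabla J(u_{i+1})=(g_i-q)+Kq-\eta_i$. Expanding $J$ at $u_{i+1}$ and using (5a) gives, for $x\in\mathcal Q$,

$$
J(u_{i+1})-J(x)\le\langle q,u_{i+1}-x\rangle_K-\tfrac12\|u_{i+1}-x\|_H^2+\Delta_2\|u_{i+1}-x\|. \tag{8}
$$

Take $x=0$ and use $\delta\ge2\Delta_2\rho_{i+1}$. With $\theta=\|u_{i+1}\|_K\le\rho_{i+1}$, the inner product in (8) is at most $\|q\|_K\rho_{i+1}$, and also at most $\rho_i\theta-\theta^2$. These two estimates give, respectively,

$$
\sigma_{i+1}\le\|q\|_K-\Delta_2,\qquad 2E_{i+1}\le\rho_i^2-\rho_{i+1}^2-(\rho_i-\theta)^2 .
$$

The second forces $\rho_i>\rho_{i+1}\ge\theta$, so it stays valid with $\theta$ replaced by $\rho_{i+1}$. This is the first part of (7). Taking $x=u_i$ in (8) gives the second part:

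$$
E_i-E_{i+1}\ge\tfrac12\|q\|_K^2+\tfrac12\|q\|^2-\Delta_2\|q\|
\ge(\|q\|_K-\Delta_2)\|q\|\ge\sigma_{i+1}(\rho_i-\rho_{i+1}).
$$

If $E_j\le0$ there is nothing to prove. Otherwise, applying (7) backwards gives $\sigma_0\ge\dots\ge\sigma_j>0$ and

$$
\rho_0\ge\rho_j+j\sigma_j\ge2\sqrt{jE_j}.\qquad ∎
$$

**Remark 1.** For exact gradients, the constant $1/4$ is proved by Teboulle and Vaisbourd (2023). For the proximal point method, see Taylor et al. (2017) and the short proof of Berg Thomsen et al. (2026). Inequality (8) reads a gradient step on a quadratic as a proximal step in the metric $K$, a device used by Daubechies, Defrise, and De Mol (2004).

### 4.2. Fast ILC

The fast update law is

$$
\begin{aligned}
\mu_j&=\arg\min_{\mu\in\mathcal Q}\Big\{\langle g_j,\mu\rangle+\tfrac L2\|\mu-u_j\|^2\Big\},\\
\nu_j&=\arg\min_{\nu\in\mathcal Q}\phi_j(\nu),\qquad
\phi_j(\nu)=\tfrac12\|\nu-u_0\|^2+\sum_{i=0}^j\tfrac{i+1}{2L}\langle g_i,\nu\rangle,\\
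u_{j+1}&=\tfrac{2}{j+3}\nu_j+\tfrac{j+1}{j+3}\mu_j .
\end{aligned} \tag{9}
$$

This is Algorithm 2 of Wang et al. (2023), with constants dropped from the two objectives.

**Theorem 4.3.** *Under Assumptions 1 and 2, and with $\beta_j$ as in (1), the iterates of (9) satisfy:*

1. *$J(\mu_j)-J(u^*)\le\beta_j$ for all $j\ge0$.*
2. *$\frac12\|G(u_j-u^*)\|^2\le\beta_j$ for all $j\ge0$. In particular, (1) holds for all $j\ge0$ if $\nabla J(u^*)=0$.*
3. *$J(u_j)-J(u^*)\le\beta_j$ for all $j\ge2$, with no condition on $\nabla J(u^*)$.*

**Proof.** Let $a_i=\frac{i+1}2$ and $T_i=a_0+\dots+a_i=\frac{(i+1)(i+2)}4$. Set $T_{-1}=0$ and $\mu_{-1}=\nu_{-1}=u_0$, so that $\nu_{-1}$ minimizes $\phi_{-1}$ with value $0$. For $i,k\ge0$,

$$
T_iu_i=T_{i-1}\mu_{i-1}+a_i\nu_{i-1},\qquad T_k\beta_k=\tfrac12\|u_0\|^2+\delta\sum_{i=0}^kT_i .
$$

Write $p_i=\nu_{i-1}-\nu_i$ and $\kappa_i=a_i\|u_i\|_H^2+\frac1{i+2}\|p_i\|^2\ge0$.

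*Step 1: the telescoping sum.* Fix $i$ and consider the two points of $\mathcal Q$

$$
x=\frac{T_{i-1}}{T_i}\mu_{i-1},\qquad y=x+\frac{a_i}{T_i}\nu_i=u_i-\frac{a_i}{T_i}p_i .
$$

The point $\mu_i$ minimizes $m(z)=\langle g_i,z-x\rangle+\frac12\|z-u_i\|^2$ over $\mathcal Q$. Let $\ell(z)=J(z)-\frac12\|z-u_i\|_H^2$ be the affine tangent of $J$ at $u_i$. For every $z$ with $\|z-x\|\le2D$,

$$
\begin{aligned}
J(z)&\le\ell(x)+m(z)+\delta,\\
T_i\ell(x)&=T_{i-1}\ell(\mu_{i-1})+a_i\ell(0)\le T_{i-1}J(\mu_{i-1})-\tfrac{a_i}2\|u_i\|_H^2,\\
T_im(y)&=a_i\langle g_i,\nu_i\rangle+\tfrac{i+1}{2(i+2)}\|p_i\|^2
\le\phi_i(\nu_i)-\phi_{i-1}(\nu_{i-1})-\tfrac{1}{2(i+2)}\|p_i\|^2 .
\end{aligned}
$$

The first line uses $H\preceq I$ and (2). The third uses (5b) for $\phi_{i-1}$. Together they give

$$
T_iJ(z)-\phi_i(\nu_i)\le T_{i-1}J(\mu_{i-1})-\phi_{i-1}(\nu_{i-1})+T_i\big[m(z)-m(y)+\delta\big]-\tfrac12\kappa_i. \tag{10}
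$$

Take $z=\mu_i$, for which $m(z)\le m(y)$, and sum over $i=0,\dots,k$. By (5b),

$$
\phi_k(\nu_k)\le\tfrac12\|u_0\|^2-\tfrac12\|\nu_k\|^2 ,
$$

and part 1 follows.

*Step 2: shifting the last point.* In the last summand, $i=k$, take instead $z=\mu_k+y-x=\mu_k+\frac2{k+2}\nu_k$. This point need not lie in $\mathcal Q$, but $\|z-x\|\le2D$. By (5c), $T_k[m(z)-m(y)]\le\frac{k+1}{2(k+2)}\|\nu_k\|^2$, so the same sum gives

$$
T_kJ(z)\le T_k\beta_k-\tfrac12\sum_{i=0}^k\kappa_i-\frac{\|\nu_k\|^2}{2(k+2)} .
$$

The next input is a convex combination of $z$ and $\nu_k/(k+2)$:

$$
T_{k+1}u_{k+1}=T_kz+a_{k+1}\frac{\nu_k}{k+2},\qquad
a_{k+1}J\Big(\frac{\nu_k}{k+2}\Big)=\tfrac12\langle b,\nu_k\rangle+\frac{\|\nu_k\|_H^2}{4(k+2)} .
$$

Convexity of $J$ and (4) therefore give

$$
T_{k+1}J(u_{k+1})\le T_k\beta_k+\frac12\Big[\langle b,\nu_k\rangle-\sum_{i=0}^k\kappa_i-\frac{\|\nu_k\|_K^2}{k+2}\Big]. \tag{11}
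$$

Since $\langle b,\cdot\rangle\ge0$ on $\mathcal Q$, we have $T_{k+1}\langle b,u_{k+1}\rangle\ge\frac12\langle b,\nu_k\rangle$. Subtracting this from (11) leaves

$$
\tfrac12T_{k+1}\|u_{k+1}\|_H^2\le T_k\beta_k\le T_{k+1}\beta_{k+1}.
$$

Also $\frac12\|u_0\|_H^2\le\beta_0$. This proves part 2, and the whole theorem if $b=0$.

*Step 3: part 3 for $j\ge3$.* Let $k=j-1\ge2$. Because $T_{k+1}\beta_{k+1}=T_k\beta_k+T_{k+1}\delta$, it suffices to show that the bracket in (11) is at most $\delta/2$. All sums below run over $0\le i\le k$.

Put $v=u_0-\sum a_iu_i$ and note that $u_0-\nu_k=\sum p_i$. Inequality (5a) for $\phi_k$ with $x=0$, together with (2)–(4), gives

$$
T_k\big(\langle b,\nu_k\rangle-\tfrac\delta2\big)\le\langle v-\nu_k,\nu_k\rangle_H+\sum\langle p_i,\nu_k\rangle_K .
$$

Since $1-a_0=a_0$, the coefficient of each $u_i$ in $v$ is $\pm a_i$. The Young and Cauchy–Schwarz inequalities then give

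$$
\begin{aligned}
\langle v-\nu_k,\nu_k\rangle_H&\le\tfrac14\|v\|_H^2\le\tfrac14T_k\sum a_i\|u_i\|_H^2,\\
\langle p_i,\nu_k\rangle_K&\le\frac{T_k}{i+2}\|p_i\|^2+\frac{i+2}{4T_k}\|\nu_k\|_K^2 .
\end{aligned}
$$

Using $\sum(i+2)=\frac12(k+1)(k+4)$, we obtain

$$
\langle b,\nu_k\rangle-\frac\delta2\le\sum\kappa_i+\frac{2(k+4)}{(k+1)(k+2)}\cdot\frac{\|\nu_k\|_K^2}{k+2}.
$$

This is the required bound, because $2(k+4)\le(k+1)(k+2)$ for $k\ge2$.

*Step 4: part 3 for $j=2$.* Here $u_1=\frac23\nu_0+\frac13\mu_0$ and $u_2=\frac12(\mu_1+\nu_1)$. Apply (5a) to $\nu_0$, $\mu_0$ and $\nu_1$ with $x=0$, and to $\mu_1$ with $x=\frac14u_1\in\mathcal Q$:

$$
\begin{aligned}
\langle g_0,u_1\rangle&\le\tfrac43\langle u_0-\nu_0,\nu_0\rangle+\tfrac13\langle u_0-\mu_0,\mu_0\rangle\\
&=\tfrac1{24}\|u_0\|^2+\tfrac32\langle u_0-u_1,u_1\rangle-\tfrac16\|2\nu_0-\mu_0-\tfrac12u_0\|^2,\\
\langle g_1,\mu_1-\tfrac14u_1\rangle&\le\langle u_1-\mu_1,\mu_1-\tfrac14u_1\rangle,\\
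\langle\tfrac12g_0+g_1,\nu_1\rangle&\le\langle u_0-\nu_1,\nu_1\rangle .
\end{aligned}
$$

Drop the negative square and add the three inequalities with weights $\frac14$, $1$ and $\frac23$. The terms in $b$ sum to $2\langle b,u_2\rangle$, and the errors contribute at most $\frac94\Delta_2D\le\frac98\delta$. Hence

$$
\begin{aligned}
2J(u_2)-\tfrac98\delta\le{}&\tfrac1{96}\|u_0\|^2+\tfrac38\langle u_0-u_1,u_1\rangle+\langle u_1-\mu_1,\mu_1-\tfrac14u_1\rangle+\tfrac23\langle u_0-\nu_1,\nu_1\rangle\\
&-\tfrac14\langle u_0,u_1\rangle_H-\langle u_1,\mu_1-\tfrac14u_1\rangle_H-\tfrac13\langle u_0+2u_1,\nu_1\rangle_H+\tfrac14\|\mu_1+\nu_1\|_H^2 .
\end{aligned}
$$

By (4), the right-hand side equals $\frac13\|u_0\|^2-\frac1{192}(P_K+P_H)$, where

$$
\begin{aligned}
P_K&=32\|u_0-2\nu_1\|_K^2+3\|8\mu_1-5u_1\|_K^2+\tfrac65\|5u_0-6u_1\|_K^2+\tfrac95\|u_1\|_K^2,\\
P_H&=4\|6\mu_1-2\nu_1-u_1\|_H^2+\|8\nu_1+7u_1-4u_0\|_H^2+16\|u_0+u_1\|_H^2+30\|u_0\|_H^2+3\|u_1\|_H^2 .
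\end{aligned}
$$

Both are nonnegative, so $J(u_2)\le\frac16\|u_0\|^2+\frac9{16}\delta\le\beta_2$. ∎

**Remark 2.** The comparison points and the telescoping in Step 1 come from Nesterov (2005); see also Tseng (2008) and Devolder et al. (2014). Bounding the effect of a gradient error uniformly over a compact feasible set follows d'Aspremont (2008). Step 1 alone delivers the bound that the inexact-oracle route provides. The additions here are the shift in Step 2 and the treatment of $\nabla J(u^*)\neq0$ in Steps 3 and 4. Unlike those earlier analyses, the present one is written for quadratic costs only, which is the setting of (1).

### 4.3. Hybrid ILC

Hybrid ILC generates $u_0,\dots,u_s$ by (9) and continues from $u_s$ with (6). The rule that selects $s$ is arbitrary.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, let hybrid ILC switch at trial $s$, and let $\tau>\delta$. Then $J(u_j)-J(u^*)\le\tau$ for all $j\ge\lceil j^*\rceil$, where*

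$$
j^*=s+\frac{6L^2\|u^*-u_0\|^2+\delta L(s+1)(s+2)(s+3)}{6\xi(s+1)(s+2)(\tau-\delta)}
=s+\frac{L\beta_s}{2\xi(\tau-\delta)} .
$$

**Proof.** Part 2 of Theorem 4.3 gives $\|u_s-u^*\|^2\le2\beta_s/\xi$ for every $s\ge0$. For $j>s$, Theorem 4.2 started at $u_s$ gives

$$
J(u_j)-J(u^*)\le\frac{L\beta_s}{2\xi(j-s)}+\delta ,
$$

which is at most $\tau$ when $j\ge j^*$. The case $j=s\ge j^*$ arises only if $\beta_s=0$, and then $u_s=u^*$. ∎

## 5. Illustrative example

This example shows that part 3 of Theorem 4.3 extends neither to $j=0$ nor to $j=1$. Take $A=\frac{15}4$, $B=C=1$, zero initial state, $N=2$ and $\mathcal Q=[0,1]^2$. Then

$$
G=\begin{bmatrix}1&0\\ \frac{15}4&1\end{bmatrix},
$$

and $G^TG$ has eigenvalues $L=16$ and $\xi=\frac1{16}$. Let $\tilde G=G$ and $d_j=0$, so that $\bar d$, and with it $\delta$, can be taken arbitrarily small.

Choose $u_0=(0,1)^T$ and $r=(0,-\gamma)^T$ with $\gamma>0$. The cost increases in both coordinates on $\mathcal Q$, so $u^*=0$, and

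$$
J\big((0,w)^T\big)-J(u^*)=\gamma w+\tfrac12w^2 .
$$

For $\gamma=16$, the gap at $u_0$ is $\frac{33}2$, whereas $\beta_0=16+\delta$.

For $\gamma=11$, we get $g_0=(45,12)^T$, $\mu_0=(0,\frac14)^T$, $\nu_0=(0,\frac58)^T$ and $u_1=(0,\frac12)^T$. The gap at $u_1$ is $\frac{45}8$, whereas $\beta_1=\frac{16}3+\frac43\delta$.

In both cases (1) fails for small $\delta$. The toy example of Wang et al. (2023) is unaffected, since its box contains $G^{-1}(r-c)$ and hence $\nabla J(u^*)=0$.

## 6. Conclusion

For a linear plant of relative degree one with bounded output disturbances, the rate of fast ILC has been derived directly from projection inequalities. When exact tracking is feasible, one telescoping sum and one convex combination prove it for every applied input. Otherwise two further estimates prove it for all $j\ge2$, and it can fail at the two earlier indices. The classical and hybrid bounds hold as originally stated.
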